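# The Role of Population Size in Proportional Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Under proportional selection alone, the expected fitness of a genetic algorithm approaches the optimum as the population size and the number of generations grow without bound. This is a result of Estivill-Castro, who left open how small the population may be.

We replace the limit by upper and lower bounds that hold for every positive objective function, every population size $n$ and every generation. They agree up to absolute constant factors in the error, the population size and the number of generations, and an additive term of order $1/n$. The population needed for a given accuracy is governed by a harmonic mean of fitness differences.

For a fixed finite problem, we obtain the exponential rate at which the final error decays with $n$, within absolute constant factors. For a smooth nondegenerate maximum in $d$ real variables, we find a phase transition. The final relative error has order $1/n$ if $d=1$, is asymptotic to $(\ln n)/(2n)$ if $d=2$, and is asymptotic to a constant times $n^{-2/d}$ if $d\ge3$.

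## 1 Introduction

Selection favors good chromosomes, but it works by sampling, and a finite sample may lose its best members before they multiply. Estivill-Castro [7] studied the genetic algorithm whose only operator is proportional selection. For an objective function $F$ on a space $\mathcal S$, he approximated the expected fitness of the $i$-th population by $E_{\mathcal S}[F^i]/E_{\mathcal S}[F^{i-1}]$, and concluded that it converges to $\max F$ as $i$ and the population size $n$ grow [7, Theorem 3.1]. The approximation becomes exact as $n\to\infty$ with $i$ fixed, but its error is not controlled uniformly in $i$. For finite $n$, he noted that the algorithm cannot surpass the best member of its first population, and asked how small $n$ may be.

Earlier work approaches this question from two sides. The first starts from an infinite population. Goldberg and Deb [9] analyzed the deterministic dynamics of selection, and Smerlak and Youssef [14] classified its limiting distributions by the tail of the fitness. The theory of particle approximations [6] bounds the distance between finite and infinite populations, but its time-uniform bounds use mixing properties that selection alone lacks. The finite-population criterion of Malo et al. [12] takes an estimate of this distance as an input.

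The second side is population genetics, where our algorithm is the haploid Wright–Fisher model with many types. For two types, Moran [13] bounded fixation probabilities by exponential martingales, and Chumley et al. [5] extended his method. For the related Moran process with more types, Ferreira and Neves [8] and Goldberg, Roth and Schwarz [10] obtained bounds by comparison with two types. Such a comparison treats all competitors as if they were the strongest or the weakest one, so the two bounds can be far apart. Recent work gives expansions of fixation probabilities for several alleles [4, 15]. Closest to our question is the work of Barton and Sachdeva [3], who study the final fitness in the same model, with Gaussian and Laplace log-fitness as their examples. Under strong selection, they approximate the establishment of each type by a branching process and take the fittest established type to be the winner.

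We prove matching bounds on the error for arbitrary fitness distributions, with no diffusion or branching approximation and no gap below the optimum. To our knowledge, these are the first such bounds. The gain over comparison with two types can be large. If $F$ takes each of the values $1,\dots,L$ once, that comparison needs a population of order $L^2$ to ensure that the optimum is likely to win. We show that order $L\ln L$ suffices.

Section 2 describes the algorithm. Section 3 proves the main theorem. Section 4 derives population sizes and exact asymptotics, and Section 5 discusses what remains open. We illustrate the results with two functions: $F_1(z)=255^2-z^2$ from [7], taken on the real interval $(-255,255)$, and $F_2(c)=c$ on $\{1,\dots,L\}$.

## 2 The genetic algorithm with selection only

Let $\mathcal S$ be the space of encodings and $\mu$ the distribution of an initial chromosome. In [7], $\mathcal S$ is finite and $\mu$ is uniform; we allow any probability space. Let $F$ be positive, measurable and bounded, with supremum $F^*$. We call $W=F/F^*$ the *relative fitness* and $D=1-W$ the *deficit*. We write $\nu(f)$ for the integral of $f$ against a measure $\nu$.

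The population $P_1$ consists of $n\ge2$ independent draws from $\nu_0=\mu$. Given the history $\mathcal F_t$ of $P_1,\dots,P_t$, the population $P_{t+1}$ consists of $n$ independent draws from the distribution
$$\nu_t(f)=\frac{\sum_{c\in P_t}W(c)f(c)}{\sum_{c\in P_t}W(c)}.$$
Sums over a population count repetitions, and $Av(P_t)$ is the average of $F$ over $P_t$.

In each generation, all draws pick the same member with probability at least $n^{-n}$. Hence, almost surely, the population eventually consists of copies of one chromosome. We call it the *winner* and denote its deficit by $D_\infty$.

**Definition 2.1** *The error after $t$ selection steps is*
$$\varepsilon_n(t)=1-E[Av(P_{t+1})]/F^*=E[\nu_t(D)].$$
*For real $t\ge0$, let $m_t=\mu(W^t)$. The error of the infinite population is*
$$\bar\varepsilon(t)=1-m_{t+1}/m_t=\mu(DW^t)/m_t.$$

Thus $\bar\varepsilon(t)$ is the error predicted in [7]. The next definition measures what a finite population adds to it.

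**Definition 2.2** *For $0<x\le1$ and $r>0$, let*
$$p(x)=\mu(D\le x),\qquad H(x)=\mu\Big(\frac1{\max(D,x)}\Big),\qquad \Lambda(x)=\frac{p(x)}{H(x)},\qquad \rho(r)=\int_0^1e^{-r\Lambda(x)}dx.$$

So $\Lambda(x)$ is the proportion of good chromosomes multiplied by a harmonic mean of the deficits. We have
$$xp(x)\le\Lambda(x)\le x,\qquad H(x)=1+\int_x^1p(u)u^{-2}du.$$
For $F_1$, we find $p(x)=\sqrt x$ and $\Lambda(x)=x/(2-\sqrt x)$, while $\bar\varepsilon(t)=1/(2t+3)$.

We use the standard unnormalized measures of particle approximation theory [6]. Put $Z_t=\prod_{s=1}^t\big(Av(P_s)/F^*\big)\le1$ and $\gamma_t=Z_t\nu_t$. Then $\gamma_0=\mu$ and
$$\gamma_{t+1}(f)=\frac{Z_t}{n}\sum_{c\in P_{t+1}}W(c)f(c).\tag{1}$$
Consequently, for bounded $f$ and $\mathcal F_t$-measurable real $\lambda$,
$$E[\gamma_t(f)]=\mu(W^tf),\qquad E\big[e^{n\lambda\gamma_{t+1}(f)}\mid\mathcal F_t\big]=\nu_t\big(e^{\lambda Z_tWf}\big)^n.\tag{2}$$

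## 3 A harmonic mean governs convergence

**Theorem 3.1** *There is an absolute constant $C$ such that, for every $F$, every $n\ge2$, every integer $t\ge0$ and every $0<\delta\le1/2$,*
$$\max\Big\{\bar\varepsilon(t),\ \rho(32n)-\frac8n\Big\}\ \le\ \varepsilon_n(t)\ \le\ \frac C\delta\,\bar\varepsilon\big((1-\delta)t\big)+\frac{24}\delta\,\rho\Big(\frac n{32}\Big).\tag{3}$$
*Moreover, the winner satisfies*
$$Prob[D_\infty>x]\ge e^{-32n\Lambda(x)}-2e^{-nx/4}\qquad(0<x\le1),\tag{4}$$
$$Prob[D_\infty\ge8x]\le3e^{-n\Lambda(x)/32}\qquad(0<x\le1/16).\tag{5}$$

In the setting of [7], we have $\Lambda(x)\ge x/\|\mathcal S\|$ and $\bar\varepsilon(t)\to0$. Hence (3) contains the convergence theorem of that paper, and allows $n$ and $t$ to grow in any manner.

The proof has three steps.

1. We show that a finite population never does better, on average, than the infinite one.
2. We show that good chromosomes become common and stay common, except with probability exponentially small in $n\Lambda(x)$.
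3. We bound from below the probability that all good chromosomes are lost.

Each step has its own subsection, and Section 3.4 combines them. Steps 2 and 3 use exponential martingales, as Moran [13] did. Their exponents change with time according to fractional linear bounds of the kind used for branching processes in varying environments [1]. Here the environment is produced by the population itself, and has to be controlled as well.

### 3.1 Comparison with the infinite population

**Lemma 3.2** *The error $\varepsilon_n(t)$ is nonincreasing in $t$, with limit $\varepsilon_n(\infty)=E[D_\infty]$. Also, $\varepsilon_n(t)\ge\bar\varepsilon(t)$.*

**Proof:** Let $W_1,\dots,W_n$ be the relative fitnesses in $P_{t+1}$. Then $\nu_{t+1}(W)=\sum W_j^2/\sum W_j\ge\sum W_j/n$. So $\nu_t(W)$ is a bounded submartingale, which proves the first claim.

Let $\Psi_k(\nu)=\nu(W^{k+1})/\nu(W^k)$. Conditionally on $\mathcal F_t$, define the decreasing function
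$$h(w)=nE\Big[\frac1{w^{k+1}+\sum_{j\ge2}W_j^{k+1}}\Big].$$
By symmetry, $\nu_t(W^{k+1}h(W))=1$ and $E[\Psi_k(\nu_{t+1})\mid\mathcal F_t]=\nu_t(W^{k+2}h(W))$. Under the distribution proportional to $W^{k+1}\nu_t$, the covariance of $W$ and $h(W)$ is nonpositive. Therefore
$$E[\Psi_k(\nu_{t+1})\mid\mathcal F_t]\le\Psi_{k+1}(\nu_t).$$
Iteration gives $E[\nu_t(W)]\le\Psi_t(\mu)=m_{t+1}/m_t$. □

For $F_1$, the prediction $2i/(2i+1)$ of [7] is thus an upper bound on $E[Av(P_i)]/F^*$ for every population size.

### 3.2 The survival of good chromosomes

We begin with a lower tail inequality that will be used three times.

**Lemma 3.3** *Let $K>0$ and $0<\theta<1$. Let $X_t$ and $k_t$ be nonnegative adapted processes, with $X_0$ constant, and put $\Sigma_t=\sum_{s<t}k_s$. Suppose that*
$$E[e^{-n\lambda X_{t+1}}\mid\mathcal F_t]\le\exp\Big(-\frac{n\lambda X_t}{1+\lambda k_t}\Big)$$
*for all $t$ and all $\mathcal F_t$-measurable $\lambda\in(0,1/(\theta K)]$. Then*
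$$Prob[\,X_t\le\theta^2X_0\text{ and }\Sigma_t\le K\text{ for some }t\,]\le e^{-(1-\theta)^2nX_0/K}.$$

**Proof:** Let $K'=K/(1-\theta)$. Put $M_t=\exp(-nX_t/(K'-\Sigma_t))$ if $\Sigma_t\le K$, and $M_t=0$ otherwise. On the $\mathcal F_t$-measurable event $\Sigma_{t+1}\le K$, apply the hypothesis with $\lambda=1/(K'-\Sigma_{t+1})$. This shows that $M_t$ is a nonnegative supermartingale. It starts at $e^{-(1-\theta)nX_0/K}$, and on the event in question it reaches at least $e^{-\theta(1-\theta)nX_0/K}$. The maximal inequality completes the proof. □

Fix $0<x\le1/16$, and write
$$a=1-x,\qquad b=1-8x,\qquad g=1/\max(D,x),\qquad p=p(x),\qquad H=H(x).$$
Let $\tau$ be the first $t\ge0$ with $x\nu_t(g)>1/4$. The next two lemmas treat the generations before and after $\tau$.

**Lemma 3.4** *With probability at least $1-2e^{-n\Lambda(x)/32}$, the time $\tau$ is finite and $Z_t\ge pa^t/4$ for all $t\le\tau$.*

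**Proof:** We may assume $p>0$. Put
$$\hat Z_t=a^{-t}Z_t,\qquad U_t=a^{-t}\gamma_t(g),\qquad V_t=U_t+\frac14\sum_{s<t}\hat Z_s.$$
Then $V_0=H$, and $\hat Z_t\le U_t$ because $g\ge1$.

We first bound $V_t$. Since $Dg\ge1-xg$, we have $Wg\le ag-(1-2xg)$. Thus, for $t<\tau$,
$$\hat Z_t\,\nu_t(Wg/a)\le U_t-\hat Z_t/2.$$
Let $\lambda=ax/(8H)$, and suppose that $t<\tau$ and $V_t\le2H$. Then $\lambda\hat Z_tWg/a\le\hat Z_t/(8H)\le1/4$. By (2) and the inequality $e^u\le1+u(1+u)$ on $[0,1]$,
$$E[e^{n\lambda U_{t+1}}\mid\mathcal F_t]\le\exp\Big(n\lambda\Big(1+\frac{\hat Z_t}{8H}\Big)\Big(U_t-\frac{\hat Z_t}2\Big)\Big)\le\exp\Big(n\lambda\Big(U_t-\frac{\hat Z_t}4\Big)\Big).$$
So $e^{n\lambda V_t}$ is a supermartingale when stopped at $\tau$ or when $V_t$ first exceeds $2H$. Outside an event of probability at most $e^{-n\lambda H}\le e^{-nx/16}\le e^{-n\Lambda(x)/32}$, we therefore have
$$\sum_{s<t}\hat Z_s\le8H\qquad\text{for all finite }t\le\tau.$$

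Next let $X_t=a^{-t}\gamma_t(D\le x)$, so that $X_0=p$. Since $W\ge a$ on $\{D\le x\}$, equation (2) gives, for any $\lambda>0$,
$$E[e^{-n\lambda X_{t+1}}\mid\mathcal F_t]\le\exp\Big(-nX_t\,\frac{1-e^{-\lambda\hat Z_t}}{\hat Z_t}\Big).\tag{6}$$
As $1-e^{-u}\ge u/(1+u)$, Lemma 3.3 applies with $k_t=\hat Z_t$, $K=8H$ and $\theta=1/2$. Its exceptional event has probability at most $e^{-n\Lambda(x)/32}$.

Outside both exceptional events, $\hat Z_t\ge X_t>p/4$ for all finite $t\le\tau$. The bound on $\sum\hat Z_s$ then forces $\tau$ to be finite. □

**Lemma 3.5** *Suppose that the algorithm starts from any distribution $\nu_0$ with $\nu_0((W-b)_+)\ge x$. With probability at least $1-e^{-nx/2}$, we have $D_\infty<8x$ and $Z_t\ge2^{-48}b^t$ for all $t$.*

**Proof:** For $t\ge1$, let $u_t$ and $v_t$ be the averages over $P_t$ of $(W/b-1)_+$ and $\min(W/b,1)$, respectively. Then
$$0<v_t\le1,\qquad 1+u_t\le1/b,\qquad Z_t=b^t\prod_{s=1}^t(u_s+v_s).$$
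Since $1+u_{t+1}$ is the average of $\max(W/b,1)$ over $P_{t+1}$, the inequality of arithmetic and geometric means gives
$$E[(1+u_{t+1})^{-n}\mid\mathcal F_t]\le\nu_t\big(\min(b/W,1)\big)^n.$$
For $t=0$ the right side is at most $e^{-nx}$, because $\min(b/W,1)\le1-(W-b)_+$. For $t\ge1$ it equals $(1+u_t/v_t)^{-n}$, and the weighted inequality of means gives
$$1+u_t/v_t\ge(1+u_t)\,v_t^{-u_t/(1+u_t)}.$$

Define $M_t=(1+u_t)^{-n}\prod_{s=1}^{t-1}v_s^{-nx/3}$, so that $E[M_1]\le e^{-nx}$. If $M_t<e^{-nx/2}$, then $u_t/(1+u_t)>1-e^{-x/2}\ge x/3$. In that case the last two displays yield $E[M_{t+1}\mid\mathcal F_t]\le M_t$. By the maximal inequality for the stopped process, $M_t<e^{-nx/2}$ for all $t$ with probability at least $1-e^{-nx/2}$.

On this event every $u_t$ is positive, so $D_\infty<8x$. Also, $M_{t+1}<1$ gives $\prod_{s=1}^tv_s\ge b^{3/x}$. Finally, $b^{3/x}\ge2^{-48}$, because $1-8x\ge2^{-16x}$ on $[0,1/16]$. □

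### 3.3 The loss of good chromosomes

Put $Q_t=\sum_{s<t}Z_s$. By (2), its expected value is $\bar Q_t=\sum_{s<t}m_s$. We show that $Q_T$ is rarely small, and that a large $Q_T$ gives good chromosomes an opportunity to die out.

**Lemma 3.6** *For every integer $T\ge1$ and every $0<\theta<1$,*
$$Prob[Q_T\le\theta^2\bar Q_T]\le\exp\Big(-\frac{(1-\theta)^2n}{\theta^2T}\Big).$$

**Proof:** Let $G_j=\sum_{i=0}^{j-1}W^i$, and put $X_t=Q_t+\gamma_t(G_{T-t})$ for $t\le T$. Then $X_0=\bar Q_T$ and $X_T=Q_T$. For $t<T$ we also have $X_t=Q_{t+1}+\gamma_t(WG_{T-t-1})$. Using (2), $G_{T-t-1}\le T$ and $1-e^{-u}\ge u/(1+u)$, we obtain
$$E[e^{-n\lambda X_{t+1}}\mid\mathcal F_t]\le\exp\Big(-n\lambda Q_{t+1}-\frac{n\lambda\gamma_t(WG_{T-t-1})}{1+\lambda TZ_t}\Big)\le\exp\Big(-\frac{n\lambda X_t}{1+\lambda TZ_t}\Big).$$
Keep $X_t$ constant after $T$, and apply Lemma 3.3 with $k_t=TZ_t$ and $K=\theta^2T\bar Q_T$. □

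**Lemma 3.7** *Let $0<x\le1$ and $Y_t=\gamma_t(D\le x)$. For all $K,\eta>0$ and all integers $T\ge1$,*
$$Prob[D_\infty>x]\ge e^{-np(x)/K}-\exp\Big(-\frac{\eta n}{(1+\eta)T}\Big)-Prob[Q_T<2(1+\eta)K].$$

**Proof:** Let $K_t=K+\sum_{s<t}(Y_s-Z_s/2)$. Put $M_t=e^{-nY_t/K_t}$ if $K_t>0$, and $M_t=1_{\{Y_t=0\}}$ otherwise. Let $\tau'$ be the first $t$ at which $K_t\le0$, or $Y_t>\eta K/T$, or $t=T$.

Suppose that $t<\tau'$. Given $\mathcal F_t$, the number $N$ of members of $P_{t+1}$ with $D\le x$ is binomial with parameters $n$ and $Y_t/Z_t$. By (1), $Y_{t+1}\le Z_tN/n$. The value $K_{t+1}$ is $\mathcal F_t$-measurable. Let $q=1-e^{-Z_t/K_{t+1}}$ if it is positive, and $q=1$ otherwise. Since $1/(1-e^{-u})\ge1/u+1/2$ for $u>0$, in both cases
$$Z_t/q\ge K_{t+1}+Z_t/2=K_t+Y_t.$$
It follows that
$$E[M_{t+1}\mid\mathcal F_t]\ge(1-qY_t/Z_t)^n\ge(1+Y_t/K_t)^{-n}\ge M_t.$$
Hence $E[M_{\tau'}]\ge e^{-np(x)/K}$.

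At the stopping time, $K_{\tau'}\le(1+\eta)K-Q_{\tau'}/2$. There are three cases.

- If $K_{\tau'}\le0$, then $M_{\tau'}$ vanishes unless $Y_{\tau'}=0$, which implies $D_\infty>x$.
- If $K_{\tau'}>0$ and $Y_{\tau'}>\eta K/T$, then $M_{\tau'}\le\exp(-\eta n/((1+\eta)T))$.
- Otherwise $\tau'=T$ and $K_T>0$, so $Q_T<2(1+\eta)K$.

Since $M_{\tau'}\le1$, adding the three contributions proves the lemma. □

### 3.4 The proof of the bounds

**Proof of Theorem 3.1:** For (4), take $T=\lceil1/x\rceil\le2/x$. If $D>0$, then
$$\sum_{i<T}W^i\ge\frac{1-e^{-D/x}}{D}\ge\frac1{2\max(D,x)},$$
and the outer inequality also holds if $D=0$. Thus $\bar Q_T\ge H(x)/2$. Lemma 3.6 with $\theta=1/2$ gives $Prob[Q_T<H(x)/8]\le e^{-nx/2}$. Lemma 3.7 with $\eta=1$ and $K=H(x)/32$ now gives (4).

Integrating (4) over $x$ yields $E[D_\infty]\ge\rho(32n)-8/n$. With Lemma 3.2, this proves the lower bound in (3).

For (5), use the notation of Section 3.2. The pointwise inequality
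$$xg\le\frac18+\frac{(8x-D)_+}{8x}$$
shows that $\nu_\tau((W-b)_+)\ge x$ when $\tau$ is finite. Given $\mathcal F_\tau$, the later populations form a run started from $\nu_\tau$, to which Lemma 3.5 applies. Combining it with Lemma 3.4, we find that, with probability at least $1-3e^{-n\Lambda(x)/32}$,
$$D_\infty<8x\qquad\text{and}\qquad Z_t\ge2^{-50}p(x)b^t\ \text{ for all }t.\tag{7}$$
This proves (5).

It remains to prove the upper bound in (3). Let $s=(1-\delta)t$ and $q(x)=\mu(W^s1_{\{D>x\}})/m_s$. We claim that, for $0<x\le\delta/8$,
$$E[\nu_t(D>8x/\delta)]\le3e^{-n\Lambda(x)/32}+2^{51}q(x).$$
This is trivial if $q(x)>1/2$. Otherwise $m_s\le2p(x)$. On $\{D>8x/\delta\}$, Bernoulli's inequality gives $W^\delta\le b$, and so $(W/b)^t\le W^s$. By (2), the contribution of the event (7) to the expectation is at most
$$\frac{2^{50}\,\mu(W^t1_{\{D>8x/\delta\}})}{p(x)b^t}\le\frac{2^{50}m_s\,q(x)}{p(x)}\le2^{51}q(x).$$
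This proves the claim. Multiply it by $8/\delta$ and integrate over $0<x\le\delta/8$. The left side becomes $\varepsilon_n(t)$. Since $\int_0^1q(x)dx=\bar\varepsilon(s)$, we obtain (3) with $C=2^{54}$. □

## 4 Practical implications

By (5), a population of size $32\ln(3/q)/\Lambda(x)$ produces a winner of deficit less than $8x$ with probability at least $1-q$. Conversely, suppose that $Prob[D_\infty>x]\le q<1/2$ and $n\ge(4/x)\ln(2/q)$. Then (4) forces $n\ge\ln(1/(2q))/(32\Lambda(x))$. In this sense $1/\Lambda(x)$ is the population size for accuracy $x$, which answers the question of [7]. We now examine two classes of problems more closely.

### 4.1 Finite search spaces

Let $\mathcal S$ be finite, $\mu$ uniform and $F$ nonconstant. Let $\mathcal M$ be the set of optima and $\Delta$ the smallest positive deficit. Put
$$n^*=\frac1\Delta+\frac1{\|\mathcal M\|}\sum_{c\notin\mathcal M}\frac{F^*}{F^*-F(c)}.$$

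**Corollary 4.1** *If $\Delta\le1/2$, then $\varepsilon_n(\infty)\le Prob[D_\infty>0]\le3e^{-n/(256n^*)}$ for all $n\ge2$. Moreover, for an absolute constant $C'$,*
$$\liminf_{n\to\infty}\frac1n\ln\varepsilon_n(\infty)\ge-\frac{C'}{n^*}.$$

**Proof:** Take $x=\Delta/8$. Then $n^*\le1/\Lambda(x)\le8n^*$, and (5) gives the first claim.

For the second, note that $\varepsilon_n(\infty)\ge\Delta\,Prob[D_\infty>0]$. If $\Lambda(x)\le x/256$, the first term in (4) dominates as $n\to\infty$, and the claim follows.

Otherwise $\Delta<2048/n^*$. We use Moran's inequality ([13]; see [5, Lemma 3.3]): if $0<w<1$ and $N'$ is binomial with parameters $n$ and $wN/(wN+n-N)$, then $E[e^{\beta N'}]\ge e^{\beta N}$ for $\beta=2(1-w)/w$. Take $w=1-\Delta$, so that $\beta\le4\Delta$. Let $N_t$ count the members of $P_t$ with deficit $\Delta$. All other members have $W\le1$, so $e^{\beta N_t}$ is a submartingale. Therefore
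$$(e^{\beta n}-1)\,Prob[D_\infty=\Delta]\ge E[e^{\beta N_1}]-1.$$
The right side exceeds $1$ for large $n$, and then $Prob[D_\infty>0]\ge e^{-4\Delta n}\ge e^{-8192n/n^*}$. □

For $F_2$, we have $n^*=L+L\sum_{k=1}^{L-1}1/k\sim L\ln L$. Giving every nonoptimal chromosome the second-best fitness, as comparison with two types does, would raise this to $L^2$.

### 4.2 Smooth optima and a critical dimension

Now suppose that $p(x)\sim\kappa x^\alpha$ as $x\to0$, with $\kappa,\alpha>0$. This holds with $\alpha=d/2$ when $\mu$ is uniform on a cube in $\mathbb R^d$ and $F$ is twice continuously differentiable, with a unique global maximum that is interior and has a negative definite Hessian. The standard Abelian theorem for Laplace transforms gives $m_t\sim\kappa\Gamma(\alpha+1)t^{-\alpha}$ and $\bar\varepsilon(t)\sim\alpha/t$; compare [14].

Let $\sigma$ be the survival probability of a branching process with one ancestor, in which each individual of generation $t\ge0$ has a Poisson number of children with mean $m_t/m_{t+1}$. We write $\asymp$ for equality up to positive constant factors, which may depend on $F$ and $\mu$.

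**Theorem 4.2** *As $n\to\infty$,*
$$\begin{aligned}
\varepsilon_n(\infty)&\asymp1/n&&\text{if }\alpha<1,\\
\varepsilon_n(\infty)&\sim(\ln n)/(2n)&&\text{if }\alpha=1,\\
\varepsilon_n(\infty)&\sim\Gamma(1+1/\alpha)\,(\sigma\kappa n)^{-1/\alpha}&&\text{if }\alpha>1,
\end{aligned}$$
*and in the last case $0<\sigma<1$. In all cases, $\varepsilon_n(t)\asymp1/(t+1)+\varepsilon_n(\infty)$ uniformly for $t\ge0$ and large $n$.*

To obtain exact constants we must remove the factor $8$ in (5). The next lemma does this. Its proof conditions on one draw and applies Jensen's inequality, a device familiar from the analysis of particle samplers [2].

**Lemma 4.3** *Let $W\ge a>0$ on a measurable set $A$. Define $f=1$ on $A$ and $f=1/(n-(n-1)W/a)$ elsewhere, and suppose that $f$ is positive and bounded. Then*
$$Prob[\text{the winner is in }A\mid\mathcal F_t]\ge\gamma_t(A)/\gamma_t(f).$$

**Proof:** Let $R_t=\nu_t(A)/\nu_t(f)\in[0,1]$. Put $h=1$ on $A$ and $h=Wf/a$ elsewhere, so that $1+(n-1)h=nf$. Summing over $P_{t+1}$, we have
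$$R_{t+1}=\frac{\sum W1_A}{\sum Wf}\ge\frac{\sum1_A}{\sum h}.$$
By symmetry and Jensen's inequality,
$$E[R_{t+1}\mid\mathcal F_t]\ge\frac{n\,\nu_t(A)}{1+(n-1)\nu_t(h)}=R_t.$$
The bounded submartingale $R_t$ eventually equals the indicator that the winner is in $A$. □

**Proof of Theorem 4.2:** In the three cases, the integral formula for $H$ shows that $\Lambda(x)$ has order $x$, $x/\ln(e/x)$ and $x^\alpha$, respectively. Accordingly, let $x_n$ be $1/n$, $(\ln n)/n$ and $(\kappa n)^{-1/\alpha}$. For $1\le y\le1/x_n$, the quantity $n\Lambda(yx_n)$ is at least a positive constant times $y$. Hence $\rho(n/32)=O(x_n)$, and by (5) the variables $D_\infty/x_n$ are uniformly integrable.

The last assertion of the theorem now follows from the first three, by (3) and Lemma 3.2. It remains to prove a lower bound when $\alpha<1$, and to find the limit law of $D_\infty/x_n$ when $\alpha\ge1$.

*The case $\alpha<1$.* Apply Lemma 4.3 at $t=0$, with $A=\{1/(4n)<D\le1/(2n)\}$ and $a=1-1/(2n)$. Since $(n-1)/a\le n-1/2$, we have $0<f\le2/\max(1,nD)$. Thus $\mu(f)\le2H(1/n)/n=O(n^{-\alpha})$, while $\mu(A)\asymp n^{-\alpha}$. So $Prob[D_\infty>1/(4n)]$ is bounded away from zero.

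*An estimate for $\alpha\ge1$.* Fix $y,\zeta>0$ and $0<\eta\le1$. Put $x=yx_n$, $p=p(x)$ and $Y_t=\gamma_t(D\le x)$. Note that $x\to0$ and $nx\to\infty$. For $x\le z\le(1+\eta)x$, Lemma 4.3 with $A=\{D\le z\}$ and $a=1-z$ gives, when $Y_T>0$,
$$Prob[D_\infty>(1+\eta)x\mid\mathcal F_T]\le\frac1{Y_T}\,\gamma_T\Big(\frac{1_{\{D>z\}}}{1+(n-1)(D-z)}\Big).$$
Average this over $z$. Where $D>4x$, the integrand is at most $2/((n-1)D)$. Where $D\le4x$, its average is at most $\ln(1+(n-1)\eta x)/((n-1)\eta x)$, which tends to zero. Using (2) and $p(4x)=O(p)$, we obtain, uniformly in $T$,
$$Prob[D_\infty>(1+\eta)x]\le Prob[Y_T\le\zeta p]+\frac{2\,\mu(W^TD^{-1}1_{\{D>4x\}})}{\zeta(n-1)p}+o(1).\tag{8}$$

*The case $\alpha=1$.* Take $T=\lceil n/\ln^2n\rceil$. Then
$$T/n\to0,\qquad Tx\sim y/\ln n,\qquad\bar Q_T\sim\kappa\ln n,\qquad np/\bar Q_T\to y.$$
By Lemma 3.6, $E[(1-Q_T/\bar Q_T)_+]\to0$. Since $Q_T/\bar Q_T$ has mean $1$, it tends to $1$ in probability. Lemma 3.7 with $K=\bar Q_T/(2(1+\eta)^2)$ gives
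$$\liminf Prob[D_\infty>x]\ge e^{-2(1+\eta)^2y}.$$

For the opposite bound, consider the middle term of (8). The range $2^jx<D\le2^{j+1}x$ contributes $O(e^{-2^jxT})$ to its numerator. The numerator is therefore $O(\ln\ln n)$, and the term tends to zero.

For the first term, fix $0<\theta<1$ and take $\zeta=\theta^2/2$ and $K=(1/2+2\eta)\bar Q_T$. Use $X_t=(1-x)^{-t}Y_t$ and $\hat Z_t=(1-x)^{-t}Z_t$ as in (6), keeping $X_t$ constant after $T$. For $t<T$ and $\lambda\le1/(\theta K)$, the product $\lambda\hat Z_t$ tends to zero uniformly. For small $u>0$ we have $1-e^{-u}\ge u/(1+(1/2+\eta)u)$. Thus, for large $n$, Lemma 3.3 applies with $k_t=(1/2+\eta)\hat Z_t$.

Since $(1-x)^{-T}\to1$, we have $\Sigma_T\le K$ with probability tending to one, and $Y_T\le\zeta p$ implies $X_T\le\theta^2p$. Hence
$$\limsup Prob[D_\infty>(1+\eta)x]\le\exp\Big(-\frac{(1-\theta)^2y}{1/2+2\eta}\Big).$$
As $y$, $\eta$ and $\theta$ are arbitrary, $Prob[D_\infty>yx_n]\to e^{-2y}$. This limit law has mean $1/2$.

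*The case $\alpha>1$.* Let $N_t$ count the members of $P_{t+1}$ with $D\le x$. Given $\mathcal F_t$, it is binomial with parameters $n$ and $Y_t/Z_t$, and
$$(1-x)Z_tN_t\le nY_{t+1}\le Z_tN_t.$$
The conditional variance in (1) is at most $\|f\|_\infty^2/n$. By induction on $t$, $\gamma_t(f)\to\mu(W^tf)$ in probability for each bounded $f$, and in particular $Z_t\to m_t$. Also $np\to y^\alpha$. The Poisson limit of the binomial distribution now shows, for fixed $T$, that $(N_0,\dots,N_T)$ converges in law to $(B_0,\dots,B_T)$. Here $B_t$ is the branching process defining $\sigma$, started from a Poisson number of ancestors with mean $y^\alpha$. It dies out with probability $e^{-\sigma y^\alpha}$. Since $N_T=0$ implies $D_\infty>x$, letting $T\to\infty$ gives
$$\liminf Prob[D_\infty>x]\ge e^{-\sigma y^\alpha}.$$

The process $M_t=m_tB_t$ is a martingale whose next increment has conditional variance $m_{t+1}M_t$. As $\sum m_t=\mu(1/D)<\infty$, it converges almost surely and in $L^2$ to some $M_\infty$. In particular $\sigma>0$. Clearly $\sigma<1$, since the ancestor may have no children.

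The limit $M_\infty$ is positive almost surely on survival. This is known for regular branching processes [11], and we include a short proof. Put $r_t=\sum_{s>t}m_s$. The Poisson Laplace transform gives
$$E[e^{-\lambda M_{t+1}}\mid B_t]\ge\exp\big(-M_t/(1/\lambda+m_{t+1}/2)\big).$$
Iterating and letting $\lambda\to\infty$ shows that the conditional probability of extinction is at least $e^{-2M_t/r_t}$. By Lévy's zero–one law, $M_t/r_t\to\infty$ on survival. Chebyshev's inequality gives $Prob[M_\infty=0\mid B_t]\le r_t/M_t$, and a second use of Lévy's law proves the assertion.

Now use (8) at time $T+1$. Since $nY_{T+1}$ converges in law to $M_T$,
$$\limsup Prob[D_\infty>(1+\eta)x]\le Prob[M_T\le\zeta y^\alpha]+\frac{2\mu(W^{T+1}/D)}{\zeta y^\alpha}.$$
Let $T\to\infty$ and then $\zeta\to0$. The last term vanishes by dominated convergence, and the bound becomes $Prob[M_\infty=0]=e^{-\sigma y^\alpha}$. As $y$ and $\eta$ are arbitrary, $Prob[D_\infty>yx_n]\to e^{-\sigma y^\alpha}$. This limit law has mean $\Gamma(1+1/\alpha)\sigma^{-1/\alpha}$. □

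For $\alpha>1$, the proof confirms, for these bounded fitness distributions, the picture of Barton and Sachdeva [3] in which the best established type wins.

The theorem also measures the finite-population bound noted in [7]. The best member of $P_1$ has expected deficit
$$\int_0^1(1-p(x))^ndx\sim\Gamma(1+1/\alpha)(\kappa n)^{-1/\alpha}.$$
In three or more dimensions, selection loses only the factor $\sigma^{-1/\alpha}$ against this benchmark. In two dimensions it loses a logarithm, and the leading term of its error does not depend on the function. In one dimension it loses a power of $n$: for $F_1$ the benchmark is asymptotic to $2/n^2$, while the error has order $1/n$.

Finally, the theorem tells us when to stop. The error is within a constant factor of its final value after order $n$, $n/\ln n$ and $n^{2/d}$ generations, for $d=1$, $d=2$ and $d\ge3$ respectively. No smaller order suffices.

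## 5 Discussion and final remarks

The error of proportional selection has two parts. One is the error of the infinite population, found in [7], which more generations remove. The other comes from the loss of good chromosomes, is described by $\rho$, and is reduced by a larger population. Both depend only on the distribution of fitness over the search space.

We have not optimized the constants in Theorem 3.1, and they are too large for numerical prediction. The term of order $1/n$ cannot simply be deleted from (3): a constant function has zero error, but $\rho(n)\sim1/n$. Corollary 4.1 and the first case of Theorem 4.2 supply lower bounds at and below this scale. The leading constant for $\alpha<1$ remains open.

Like the theorem they strengthen, our results concern selection alone. Mutation and crossover can recreate good chromosomes as well as destroy them, and it would be interesting to find the quantity that replaces $\Lambda$ in their presence.
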